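# Countability of switching times in convex linear-quadratic control of analytic Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Volterra control systems with analytic data, a convex quadratic cost, controls in a polytope, and finitely many linear state constraints satisfying Slater's condition. We prove that the complementarity pattern of constraints and multipliers changes only on a countable closed set of times. No assumption is made on the number of controls, the orders of singular arcs and state constraints, or the independence of the constraints. If the kernel of the cost is nondegenerate, every optimal control is analytic outside a countable closed set. Nondegeneracy is automatic for strictly convex problems governed by ordinary differential equations or by kernels polynomial in the outer time variable, but it cannot be omitted in general. These results follow from a theorem on monotone complementarity problems, which also covers bounded primal-dual solutions of analytic continuous linear programs.

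## 1. Introduction and statement of the problem.

Let the state $x(t)\in\mathbb R^n$ and the control $u(t)\in\mathbb R^m$ be related by

$$x(t)=x_0(t)+\int_0^t[A(t,s)x(s)+B(t,s)u(s)]\,ds. \tag{1.1}$$

The functional

$$J(u):=\int_0^T F(t,x(t),u(t))\,dt+F_0(x(T)) \tag{1.2}$$

is to be minimized over measurable controls subject to

$$u(t)\in U:=\{v:\Lambda v\le e\},\qquad G(t)x(t)\le\gamma(t). \tag{1.3}$$

Here $U$ is a compact polytope, and $F,F_0$ are polynomials of degree at most two in $(x,u)$. The state constraints may be absent. "Analytic on a compact set" will mean real-analytic on a neighbourhood of it. We assume:

**(H1)** $A,B$ are analytic on $\{0\le s\le t\le T\}$. The functions $x_0,G,\gamma$ and the coefficients of $F$ are analytic on $[0,T]$, except that the coefficient of the term linear in $u$ may be piecewise analytic, on finitely many closed intervals.

**(H2)** $J$ is convex on $L^2(0,T;\mathbb R^m)$.

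**(H3)** Some $U$-valued control satisfies all state constraints strictly on $[0,T]$.

When $A,B$ do not depend on $t$, this is the constrained linear-quadratic problem for ordinary differential equations.

Belbas [B] differentiates a Volterra equation repeatedly in $t$, obtains an infinite system of ODEs, and shows that the optimal costs of its truncations converge. We ask what the optimal controls of the original problem look like. The truncations do not answer this question: in Example 6.1, all of them have bang-bang solutions with finitely many switchings, while the true optimal control is an arbitrary measurable function.

Even for ODEs one cannot expect finitely many arcs. Switchings accumulate in Fuller's problem [F], contacts with a third-order state constraint can accumulate [R], and a triangular control set can produce chaotic switching sequences [ZLH]. The natural question is whether the exceptional times are countable. For analytic single-input ODE systems, Sussmann [Su] obtained optimal controls that are analytic on an open dense set, and Agrachev [A2, Problem I.B] asks whether countably many switchings suffice. Boarotto and Sigalotti [BS] proved countability for generic smooth single-input systems. Finiteness results hold under additional structure: a positive definite control weight without state constraints [Br], a P-matrix condition for complementarity systems [SP], or the separated form of a continuous linear program [P]. We know of no earlier countability theorem for (1.1)–(1.3) in this generality, even for ODEs.

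Under (H1)–(H3), we prove the following.

(1) Near every time outside a countable closed set, each constraint is either active throughout or carries no multiplier (Theorem 2.1).

(2) If the kernel of the cost is nondegenerate in the sense of section 6, every optimal control consists of countably many analytic arcs, with only countably many times left over (Theorem 6.1).

(3) Nondegeneracy holds if $J$ is strictly convex and $A,B$ are polynomials in $t$, and in particular for strictly convex ODE problems. If it fails, $U$ has interior points, and there are no state constraints, then the conclusion of (2) fails for some piecewise analytic linear term in the cost (Theorem 6.2).

We make no claim about nonlinear dynamics.

The proof uses the infinite system of [B] without truncation. Along an uncountable set of switching times, that system yields a feedback which continues the solution analytically from each of these times. Convexity then forces the solution to keep a fixed pattern across some of them, which is a contradiction. Differentiation along accumulating zeros is familiar from [A1, BS], and the rank argument of section 4 is related to Silverman's inversion algorithm [Si]. The induction of section 5 resembles facial reduction [BW].

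## 2. Derivation of a complementarity problem.

The solution of (1.1) is $x=\bar x+\mathcal Ku$, where $(\mathcal Ku)(t)=\int_0^tK(t,s)u(s)\,ds$. Both $\bar x$ and $K$ are analytic, because the Neumann series converges on a convex complex neighbourhood of the triangle.

A *two-sided operator* is an operator of the form

$$(\mathcal Nz)(t)=N(t)z(t)+\int_0^tN_-(t,s)z(s)\,ds+\int_t^TN_+(t,s)z(s)\,ds, \tag{2.1}$$

where the matrix $N$ is analytic on $[0,T]$ and $N_\pm$ are analytic on their closed triangles. We have

$$J(u)=\tfrac12\langle u,\mathcal Hu\rangle+\langle g,u\rangle+\text{const}.$$

Here $g$ is piecewise analytic, and $\mathcal H\ge0$ is the two-sided operator with matrix $R(t):=F_{uu}(t)$ and kernels $H(t,s)$, $H(s,t)^{\mathsf T}$, where

$$H(t,s)=F_{ux}(t)K(t,s)+\int_t^TK(\tau,t)^{\mathsf T}F_{xx}(\tau)K(\tau,s)\,d\tau+K(T,t)^{\mathsf T}F_0''K(T,s). \tag{2.2}$$

Translate the control so that $U$ lies in the open positive orthant, and let $u$ be optimal. By (H3) and the multiplier rule for convex programs [L, §8.3], there is a finite vector measure $\mu\ge0$, with $\mu_i$ carried by $\{(Gx)_i=\gamma_i\}$, such that $u$ minimizes $J+\int(Gx-\gamma)\cdot d\mu$ over all $U$-valued controls. Thus, for almost every $t$, the point $u(t)$ minimizes $v\mapsto\varphi(t)\cdot v$ on $U$, where

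$$\varphi(t):=g(t)+(\mathcal Hu)(t)+\int_{[t,T]}K(\tau,t)^{\mathsf T}G(\tau)^{\mathsf T}d\mu(\tau).$$

Linear programming duality gives $\lambda(t)\ge0$ with $\varphi+\Lambda^{\mathsf T}\lambda=0$ and $\lambda\cdot(e-\Lambda u)=0$. Using only linearly independent rows of $\Lambda$, we may take $\lambda$ bounded and measurable. The vectors

$$z:=(u,\lambda,\mu),\qquad w:=(\varphi+\Lambda^{\mathsf T}\lambda,\ e-\Lambda u,\ \gamma-Gx)$$

then satisfy

$$w=q+\mathcal Mz,\qquad z\ge0,\qquad w\ge0,\qquad z_iw_i=0\quad(1\le i\le d), \tag{2.3}$$

where

$$q=(g,e,\gamma-G\bar x),\qquad \mathcal M=\begin{pmatrix}\mathcal H&\Lambda^{\mathsf T}&(G\mathcal K)^*\\-\Lambda&0&0\\-G\mathcal K&0&0\end{pmatrix}. \tag{2.4}$$

We shall study (2.3) under the following conditions, all of which hold for (2.4).

**(C1)** $\mathcal M$ is a two-sided operator, with coefficients $M,M_\pm$, and $\langle\zeta,\mathcal M\zeta\rangle\ge0$ for all $\zeta\in L^2$.

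**(C2)** The indices are divided into two groups. In the first, $z_i$ is a bounded function and $q_i$ is piecewise analytic. In the second, $z_i$ is a finite measure and $q_i$ is analytic. Moreover, $M_{ij}=0$ if either index is in the second group, and $(M_\pm)_{ij}=0$ if both are.

Thus $w_i$ is continuous in the second group, and the products in (2.3) are defined.

A time is *regular* if it has a neighbourhood on which, for each $i$, one of $z_i,w_i$ vanishes identically. All other times are *switching times*. They form a closed set. A two-sided operator $\mathcal N$ is *dominated* if

$$\|\mathcal N\zeta\|_{L^2}^2\le C\langle\zeta,\mathcal M\zeta\rangle\qquad(\zeta\in L^2).$$

For example, $\mathcal M+\mathcal M^*$ is dominated, since it is bounded, self-adjoint and nonnegative.

Our main result, proved in sections 3–5, is the following.

**Theorem 2.1.** *Let $z$ solve (2.3) under (C1) and (C2).*

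*(a) The set of switching times is countable.*

*(b) If $\mathcal N$ is dominated, then $\mathcal Nz$ agrees with an analytic function outside a countable closed set.*

The first observation is that (2.3) is locally causal. Call an open interval $I$ *short* if its closure lies in $(0,T)$ and contains no break point of $q$, and if the kernels under discussion continue analytically to $\bar I\times\bar I$. On such an interval define the *causal part* of (2.1) by

$$(\mathcal N^\flat z)(t):=N(t)z(t)+\int_{s\in I,\ s<t}[N_-(t,s)-N_+(t,s)]z(s)\,ds. \tag{2.5}$$

On functions supported in $I$, the operator $\mathcal N-\mathcal N^\flat$ has the analytic kernel $N_+$. For every finite measure $z$ on $[0,T]$, the difference $\mathcal Nz-\mathcal N^\flat z$ is analytic on $\bar I$. Hence

$$w=h+\mathcal Dz\quad\text{on }I,\qquad \mathcal D:=\mathcal M^\flat, \tag{2.6}$$

with $h$ analytic. The function $h$ depends on the solution, which is fixed from now on.

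Put $r:=(z,w)$, with components $r_1,\dots,r_{2d}$. The indices of $z_i$ and $w_i$ form a *pair*. We write $j'$ for the partner of $j$, and $\mathsf C'$ for the set of partners of a set $\mathsf C$. Finally, $\mathcal R\zeta:=(\zeta,\mathcal D\zeta)$, and subscripts select rows.

## 3. The algebra of causal operators.

Let $\mathbb A(I)$ consist of the operators

$$(P\psi)(t)=\sum_{j=0}^k\partial^j(p_j\psi)(t)+\int_{s\in I,\ s<t}p(t,s)\psi(s)\,ds,\qquad\partial:=d/dt, \tag{3.1}$$

with $p_j$ analytic on $\bar I$ and $p$ analytic on $\bar I\times\bar I$. They act on distributions that vanish near the left end of $I$. This is a concrete one-dimensional form of the analytic pseudodifferential calculus [BK]. We need only its elementary properties.

If $V_p$ denotes the integral term of (3.1), then

$$\partial V_p=p(t,t)+V_{\partial_tp},\qquad V_p\partial=p(t,t)-V_{\partial_sp}, \tag{3.2}$$

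and $V_pV_{\tilde p}$ has kernel $\int_s^tp(t,\tau)\tilde p(\tau,s)\,d\tau$. The first identity in (3.2) is the one iterated in [B]. These formulas show that $\mathbb A(I)$ is a ring, and that restriction of coefficients to a subinterval is an injective ring homomorphism. They also show that the rules

$$p_j^\dagger=p_j^{\mathsf T},\qquad\partial^\dagger=-\partial,\qquad V_p^\dagger=V_{-p(s,t)^{\mathsf T}}$$

define an involution on matrices over $\mathbb A(I)$, with $(PQ)^\dagger=Q^\dagger P^\dagger$.

For $c\in I$, write $\int^c$ for integration over $I\cap\{t<c\}$, and $1_c$ for the indicator of this set. For smooth $\phi,\psi$ vanishing near the left end,

$$\int^c\phi\cdot P\psi=\int^cP^\dagger\phi\cdot\psi+\int^c\!\!\int^c\phi(t)\cdot p(t,s)\psi(s)\,ds\,dt+b_c(\phi,\psi), \tag{3.3}$$

where $b_c$ is bilinear in finitely many derivatives of $\phi$ and $\psi$ at $c$.

When an uncountable set $E\subset I$ is given, *shrinking* $I$ means passing to a subinterval that still contains uncountably many points of $E$.

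**Lemma 3.1.** *A nonzero element of $\mathbb A(I)$ is invertible on every subinterval whose closure avoids a certain finite set. After shrinking $I$, any matrix $\mathcal B$ over $\mathbb A(I)$ can be written as*

$$\mathcal B=P_1\begin{pmatrix}\mathrm{Id}_k&0\\0&0\end{pmatrix}P_2$$

*with $P_1,P_2$ invertible. In particular, there is then a matrix $\mathcal B^+$ with $\mathcal B\mathcal B^+\mathcal B=\mathcal B$.*

**Proof:** The operator $\partial$ has inverse $V_1$. If $P\ne0$, there is an integer $j$ such that $\partial^jP=a(t)+V_{\tilde p}$ with $a\not\equiv0$. This is clear if some $p_k\not\equiv0$. If $P=V_p$, it follows from (3.2), because the $t$-derivatives of a nonzero analytic kernel cannot all vanish on the diagonal. Away from the zeros of $a$, the Neumann series inverts $a+V_{\tilde p}$. The matrix statement follows by Gaussian elimination, shrinking $I$ at each pivot. ///

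Set $\Sigma:=\mathcal D+\mathcal D^\dagger=(\mathcal M+\mathcal M^*)^\flat$. For any column $X$ over $\mathbb A(I)$,

$$(\Sigma X)^\dagger=\sum_{j=1}^{2d}(\mathcal R_{j'}X)^\dagger\mathcal R_j,\qquad X^\dagger\Sigma X=\sum_{j=1}^{2d}(\mathcal R_{j'}X)^\dagger\mathcal R_jX. \tag{3.4}$$

**Lemma 3.2.** *If $X^\dagger\Sigma X=0$, then $\mathcal N^\flat X=0$ for every dominated $\mathcal N$. In particular, $\Sigma X=0$.*

**Proof:** Take $0\ne\alpha\in C_c^\infty(I)$ and a point $c\in I$ to the right of its support. Put $\alpha_\omega:=\alpha\cos\omega t$ and $\zeta_\omega:=1_cX\alpha_\omega$. Call a quantity negligible if it is $O(\omega^{-k})$ for every $k$.

The $L^2$ norm of $\zeta_\omega$ grows at most polynomially. By integration by parts, any operator with a smooth kernel sends $\alpha_\omega$ and $\zeta_\omega$ to negligible functions. Hence, up to negligible terms,

$$2\langle\zeta_\omega,\mathcal M\zeta_\omega\rangle=\int^c\Sigma X\alpha_\omega\cdot X\alpha_\omega=\int^c(X^\dagger\Sigma X\alpha_\omega)\,\alpha_\omega=0.$$

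The second equality is (3.3), whose boundary term vanishes. By domination, $\mathcal N\zeta_\omega$ is negligible in $L^2$. Therefore $\mathcal N^\flat X\alpha_\omega$ is negligible in $L^2$ on $\{t<c\}$.

Suppose an entry $P$ of $\mathcal N^\flat X$ is nonzero. Carry out this argument on a subinterval where $P$ is invertible. With $*$ denoting the ordinary adjoint,

$$\|\alpha_\omega\|_{L^2}^2=\int^cP\alpha_\omega\,(P^{-1})^*\alpha_\omega$$

is negligible, since the last factor grows at most polynomially. But the left side tends to $\frac12\|\alpha\|_{L^2}^2>0$. ///

The causal part of a monotone operator need not be monotone. The next lemma bounds the defect. For a vector measure, $|\cdot|$ denotes the sum of the total variations of its components.

**Lemma 3.3.** *Let $\mathsf C$ be a set of indices containing no pair, and let $\mathsf Y$ be the complement of $\mathsf C'$. Suppose that $\mathcal B:=\mathcal R_{\mathsf Y}$ has a matrix $\mathcal B^+$ as in Lemma 3.1. Fix a compact interval $I_1\subset I$ and a point $c\in I$ to its right.*

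*Let $\zeta$ be a finite vector measure whose first-group components are bounded functions. Suppose that $\zeta$ vanishes to the left of $I_1$ and is smooth to its right, and that $\rho:=\mathcal B\zeta$ is supported in $I_1$. Then*

$$\int^c\zeta\cdot\mathcal D\zeta\ \ge\ -C|\rho|^2-C|\rho_{\mathsf C}|\,|\zeta|, \tag{3.5}$$

*with $C$ independent of $\zeta$.*

**Proof:** Put $\Pi:=\mathrm{Id}-\mathcal B^+\mathcal B$, so that $\mathcal R_{\mathsf Y}\Pi=0$. Since $\mathsf Y$ meets every pair, (3.4) and Lemma 3.2, applied to each column, give $\Sigma\Pi=0$. Let $W$ have the rows $\mathcal R_{j'}\Pi$, $j\in\mathsf C$. The first identity of (3.4) becomes

$$W^\dagger\mathcal R_{\mathsf C}=0. \tag{3.6}$$

Let $\zeta^\varepsilon$ be a mollification of $\zeta$, and put $\rho^\varepsilon:=\mathcal B\zeta^\varepsilon$ and $\eta^\varepsilon:=\mathcal B^+\rho^\varepsilon$. These converge to $\zeta$, $\rho$ and $\eta:=\mathcal B^+\rho$ as distributions, and with all derivatives near $c$. We have $\mathcal B\eta^\varepsilon=\rho^\varepsilon$ and $\zeta^\varepsilon-\eta^\varepsilon=\Pi\zeta^\varepsilon$. Comparing the products pair by pair gives the pointwise identity

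$$\zeta^\varepsilon\cdot\mathcal D\zeta^\varepsilon=\eta^\varepsilon\cdot\mathcal D\eta^\varepsilon+\rho_{\mathsf C}^\varepsilon\cdot W\zeta^\varepsilon. \tag{3.7}$$

Integrate up to $c$ and let $\varepsilon\to0$.

The left side tends to $\int^c\zeta\cdot\mathcal D\zeta$, by (C2). Indeed, in the first group both factors converge boundedly almost everywhere. In the second, $\zeta_i^\varepsilon$ converges weakly as a measure and $(\mathcal D\zeta^\varepsilon)_i$ converges uniformly.

By (C1), applied to $1_c\eta^\varepsilon$,

$$\int^c\eta^\varepsilon\cdot\mathcal D\eta^\varepsilon\ge-\int^c\!\!\int^c\eta^\varepsilon(t)\cdot M_+(t,s)\eta^\varepsilon(s)\,ds\,dt.$$

The right side has a limit of size at most $C|\rho|^2$. This holds because $M_+$ is smooth and $|\langle1_c\eta,\phi\rangle|\le C|\rho|\,\|\phi\|_{C^k}$ for a fixed $k$.

For the last term of (3.7), apply (3.3) with $P=W$. The first term vanishes by (3.6). The boundary term tends to zero, since $\rho=0$ near $c$. The double integral has a limit bounded by $C|\rho_{\mathsf C}||\zeta|$. ///

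## 4. Analytic continuations from the infinite-dimensional system.

A *memory variable* on $I$ is an affine map

$$\ell[y](t)=k_0(t)+\int_{s\in I,\ s<t}k(t,s)\,dy(s),$$

defined on finite vector measures $y$, where the scalar $k_0$ and the row $k$ are analytic on the closures. We call $k(t,t)$ its *leading row*. If $\dot\ell$ is the memory variable with data $k_0'$ and $\partial_tk$, then

$$d\ell[y]=\dot\ell[y]\,dt+k(t,t)\,dy. \tag{4.1}$$

The equations (4.1) for $\ell,\dot\ell,\ddot\ell,\dots$ form the infinite ODE system of [B]. When $I$ is shrunk, we absorb into $k_0$ the contribution of $z$ from the discarded left part.

By (2.6), $w=Mz+f[z]$ for a vector $f$ of memory variables. For any $y$, put $r[y]:=(y,My+f[y])$.

**Proposition 4.1.** *Suppose there are uncountably many switching times. Then there are a short interval $I$, an uncountable set $E\subset I$ of switching times, and a set $\mathsf O$ of indices meeting every pair, with the following properties. No point of $E$ is an atom of $z$, and each is a limit from the right of points of $E$. For each $a\in E$ there is a measure $z^a$ on $I$ such that:*

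*(i) $z^a=z$ for $t\le a$, and for $t>a$ it is a function analytic on $[a,\sup I]$;*

*(ii) $r_j[z^a]=0$ on $\{t>a\}$ for $j\in\mathsf O$, and $r_j[z^a](a+)>0$ for $j\notin\mathsf O$;*

*(iii) $|z^b-z^a|\to0$ as $b\downarrow a$ in $E$.*

**Proof:** All but countably many points of an uncountable subset of $\mathbb R$ are condensation points of it from the right. Whenever we select an uncountable set $E$, we discard the exceptional points and the atoms of $z$. Then every $\ell[z]$ is continuous at the points of $E$.

*Step 1: a maximal family of relations.* Choose a short interval $I$, an uncountable set $E\subset I$ of switching times, and memory variables $\ell_1,\dots,\ell_\nu$ such that $\ell_i[z]=0$ on $E$ and the leading rows $k_i(t,t)$ are linearly independent throughout $\bar I$. Make this choice with $\nu$ as large as possible; here $0\le\nu\le d$.

Suppose that $\ell$ is a memory variable on a subinterval, and that $\ell[z]$ vanishes at uncountably many points of $E$. Its leading row lies everywhere in the span of the $k_i(t,t)$. Otherwise these $\nu+1$ rows would be independent off a finite set, and shrinking would contradict maximality. Hence

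$$\ell=\sum_{i=1}^\nu c_i(t)\ell_i+\ell_0, \tag{4.2}$$

where the $c_i$ are analytic and $\ell_0$ has leading row zero.

*Step 2: an admissible velocity.* Fix $a\in E$, and let $S(a)$ be the set of $\xi\in\mathbb R^d$ such that

$$\xi\ge0,\qquad M(a)\xi+f[z](a)\ge0,\qquad\xi\cdot\bigl(M(a)\xi+f[z](a)\bigr)=0.$$

Concentrating test functions at $a$ in (C1) shows that $M(a)+M(a)^{\mathsf T}\ge0$. The solution set of a linear complementarity problem with such a matrix is a convex polyhedron [CPS, §3.1].

Let $\xi_b$ be the mean of $z$ over $(a,b)$. Then $\operatorname{dist}(\xi_b,S(a))\to0$ as $b\downarrow a$. To see this, note that $S(a)$ is a product over the two groups. In the first group, the values $z(t)$ are bounded and solve complementarity problems whose data converge to those at $a$. They therefore approach the first factor, and by convexity so do their means. In the second group, $z_i\ge0$, and $z_i$ vanishes near $a$ if $w_i(a)>0$.

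Now integrate (4.1) over $(a,b)$, with $b\in E$, and divide by $b-a$. Replacing $k_i(t,t)$ by $k_i(a,a)$ produces an error of the order of the mass of $z$ in $(a,b)$, which tends to zero. Thus $k_i(a,a)\xi_b+\dot\ell_i[z](a)\to0$. Linear images of polyhedra are closed, so some $\xi(a)\in S(a)$ satisfies

$$k_i(a,a)\xi(a)+\dot\ell_i[z](a)=0\qquad(1\le i\le\nu). \tag{4.3}$$

Choose $\xi(a)$ so that $(\xi(a),M(a)\xi(a)+f[z](a))$ has as many zero components as possible. The equations expressing their vanishing, together with (4.3), have rank $d$. Otherwise we could move along a null direction until one more component vanished.

*Step 3: a feedback.* Pass to an uncountable subset of $E$ on which the set $\mathsf O$ of zero components, and a choice of $d$ independent equations, are fixed. Each of these equations has the form $p(a)\xi+\ell[z](a)=0$, with $p$ an analytic row and $\ell$ a memory variable. After shrinking $I$, their determinant has no zeros in $\bar I$. Solving them gives a vector $\kappa$ of memory variables with $\kappa[z](a)=\xi(a)$ on $E$.

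Define $z^a$ by $z^a=z$ for $t\le a$ and

$$z^a(t)=\kappa[z^a](t)\qquad(t>a).$$

This is a Volterra equation of the second kind with analytic data, so (i) holds. Gronwall's inequality bounds $|z^b-z^a|$ by a constant times the variation of $z-z^a$ on $(a,b)$. This gives (iii).

*Step 4: invariance.* Let $\mathcal I$ be the set of memory variables with $\ell[z]=0$ on $E$, and put $L\ell:=\dot\ell+k(t,t)\kappa$. We claim that $L\mathcal I\subset\mathcal I$.

By (4.3), $L\ell_i\in\mathcal I$ for $1\le i\le\nu$. If $\ell_0\in\mathcal I$ has leading row zero, then $\ell_0[z]$ is differentiable at each $a\in E$, with derivative $\dot\ell_0[z](a)$. This derivative is zero because $a$ is a limit of zeros. So $L\ell_0\in\mathcal I$. The claim follows from (4.2) and the rule $L(c\ell)=c'\ell+cL\ell$.

For $\ell\in\mathcal I$, the function $\ell[z^a]$ is analytic on $[a,\sup I]$, and its $j$-th right derivative at $a$ is $(L^j\ell)[z](a)=0$. It therefore vanishes identically there. Applying this to the components of $(\kappa,M\kappa+f)$ with indices in $\mathsf O$ gives the first half of (ii). The second half follows from the definition of $\mathsf O$. ///

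## 5. Countability of the switching times.

**Proof of Theorem 2.1(a):** Suppose the contrary, and take $I,E,\mathsf O,z^a$ from Proposition 4.1. For $a<b$ in $E$, put

$$\zeta:=z^b-z^a,\qquad \Gamma:=\sum_{j=1}^{2d}\int_a^br_{j'}[z^a]\,dr_j,\qquad m_{\mathsf C}:=\sum_{j\in\mathsf C}r_j((a,b)),$$

where the $r_j$ are regarded as nonnegative measures. All limits below are taken with $a$ fixed and $b\downarrow a$ in $E$. For $b$ close to $a$ we have $\Gamma\ge0$.

By (ii),

$$\mathcal R_j\zeta=r_j\,1_{(a,b)}\qquad(j\in\mathsf O). \tag{5.1}$$

As $\mathsf O$ meets every pair, $\zeta\cdot\mathcal D\zeta=0$ to the right of $b$. On $(a,b)$, both $r$ and $r[z^a]$ are complementary. Therefore

$$\int^c\zeta\cdot\mathcal D\zeta=-\Gamma\qquad(c>b). \tag{5.2}$$

Let $\mathsf C_0$ be the set of partners of the indices outside $\mathsf O$. Call a set $\mathsf C\supset\mathsf C_0$ *controlled* if it contains no pair and $m_{\mathsf C}=O(\Gamma)$ for uncountably many $a\in E$. By (ii), $\mathsf C_0$ is controlled. Take a maximal controlled set $\mathsf C$, and let $E_1$ be the corresponding set of points $a$. We shall enlarge $\mathsf C$.

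Let $\mathsf Y$ be the complement of $\mathsf C'$. Then $\mathsf Y\subset\mathsf O$, and $\mathsf Y\setminus\mathsf C$ is a union of pairs. Shrink $I$, with respect to $E_1$, so that $\mathcal B:=\mathcal R_{\mathsf Y}$ has a matrix $\mathcal B^+$. By (5.1),

$$\rho:=\mathcal B\zeta=r_{\mathsf Y}1_{(a,b)}\ge0.$$

Moreover $\rho\ne0$. Otherwise every point of $(a,b)$ would be regular, whereas this interval meets $E$.

*Step 1: a limiting impulse.* Let $a\in E_1$. Lemma 3.3 and (5.2) give $\Gamma\le C|\rho|^2+Cm_{\mathsf C}|\zeta|$. Since $m_{\mathsf C}=O(\Gamma)$ and $|\zeta|\to0$, it follows that

$$m_{\mathsf C}=O(|\rho|^2). \tag{5.3}$$

Along a sequence $b\downarrow a$, the measures $\rho/|\rho|$ converge to $v_a\delta_a$, where $v_a\in\mathbb R^{\mathsf Y}$ is nonnegative and nonzero. By (5.3) and $|\rho|\to0$, its components in $\mathsf C$ vanish.

Put $P:=\mathrm{Id}-\mathcal B\mathcal B^+$. Then $P\rho=0$, and hence $P(v_a\delta_a)=0$. In the notation (3.1), this says that

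$$p_j(a)v_a=0\ \text{ for all }j,\qquad p(t,a)v_a=0\ \text{ for all }t\in I. \tag{5.4}$$

The last equation holds first for $t>a$, and then for all $t$ by analyticity.

*Step 2: an analytic family of impulses.* For uncountably many $a\in E_1$, the vector $v_a$ has the same nonempty support $\mathsf S\subset\mathsf Y\setminus\mathsf C$. Consider (5.4) together with the equations $v_j=0$, $j\notin\mathsf S$. This is a linear system in finitely many unknowns, with coefficients analytic in $a$. Off the zeros of one minor of maximal rank, its solution space depends analytically on $a$.

Choose a condensation point $a_0$ of our uncountable set which belongs to that set and is not one of these zeros. After shrinking $I$ around $a_0$, we obtain an analytic solution $v(t)$, with $v(a_0)=v_{a_0}$, whose components in $\mathsf S$ are positive on $\bar I$.

Regard $v$ as a multiplication operator. By (5.4), $Pv=0$ in $\mathbb A(I)$. The column $X:=\mathcal B^+v$ therefore satisfies $\mathcal R_{\mathsf Y}X=v$. Since $v_{\mathsf C}=0$, (3.4) gives

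$$X^\dagger\Sigma X=2\theta,\qquad\theta(t):=\frac12\sum_{j\in\mathsf Y\setminus\mathsf C}v_j(t)v_{j'}(t)\ge0. \tag{5.5}$$

*Step 3: the set $\mathsf S$ contains no pair.* Take $a=a_0$ and the sequence of Step 1. Fix a compact interval $I_1\subset I$ with $a_0$ in its interior, and a smooth function $\beta$ supported in $I_1$. Apply Lemma 3.3 to

$$\tilde\zeta:=\zeta-|\rho|X\beta,\qquad\text{for which}\quad\mathcal B\tilde\zeta=\rho-|\rho|v\beta.$$

Expansion gives

$$\int^c\tilde\zeta\cdot\mathcal D\tilde\zeta=-\Gamma-|\rho|\sum_{j=1}^{2d}\int^c(\mathcal R_{j'}X\beta)\,\mathcal R_j\zeta+|\rho|^2\int\theta\beta^2.$$

In the sum, the terms with $j\in\mathsf C'$ vanish, and those with $j\in\mathsf C$ are $O(|\rho|^2)$ by (5.3). The remaining terms add up to $|\rho|\,(2\theta(a_0)\beta(a_0)+o(1))$. The last term of (3.5) is $o(|\rho|^2)$, by (5.3) and $|\tilde\zeta|\to0$. Dividing by $|\rho|^2$ and using $\Gamma\ge0$, we obtain

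$$2\theta(a_0)\beta(a_0)\le\int\theta\beta^2+C(1+\|\beta\|_{L^1})^2,$$

with $C$ independent of $\beta$. We can make $\beta(a_0)$ arbitrarily large while $\|\beta\|_{L^2}\le1$. Hence $\theta(a_0)=0$. This means that $\mathsf S$ contains no pair, and consequently $\theta\equiv0$.

*Step 4: enlargement.* By (5.5) and Lemma 3.2, $\Sigma X=0$. Let $a$ now be any point of $E_1\cap I$. Applying the first identity of (3.4) to $\zeta$ gives

$$\sum_{j\in\mathsf S}v_j\,\rho_{j'}=-\sum_{j\in\mathsf C}(\mathcal R_{j'}X)^\dagger\rho_j.$$

Test this identity against a fixed function in $C_c^\infty(I)$ that equals one near $a$. The measures on the left are nonnegative and their coefficients are positive. Thus

$$m_{\mathsf S'}\le Cm_{\mathsf C}=O(\Gamma).$$

The set $\mathsf C\cup\mathsf S'$ contains no pair, so it is controlled. It is strictly larger than $\mathsf C$, which is a contradiction. ///

**Proof of Theorem 2.1(b):** The set $E$ of points near which $\mathcal Nz$ is not analytic is closed. Suppose it is uncountable. By (a), there is a short interval $I$, containing uncountably many points of $E$, on which $r_{\mathsf Y}=0$ for a set $\mathsf Y$ meeting every pair.

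Shrink $I$ so that $\mathcal B:=\mathcal R_{\mathsf Y}$ has a matrix $\mathcal B^+$. By (3.4) and Lemma 3.2, applied to the columns of $\mathrm{Id}-\mathcal B^+\mathcal B$,

$$\mathcal N^\flat=\mathcal N^\flat\mathcal B^+\mathcal B.$$

Take $a\in I$ to the left of a point of $E\cap I$, and put $y:=z1_{\{t>a\}}$. By (2.6), $\mathcal By$ vanishes for $t<a$ and is analytic on $[a,\sup I]$. Every operator (3.1) sends such a function to one that is analytic for $t>a$. Hence $\mathcal N^\flat y$ is analytic there. It differs from $\mathcal Nz$ by an analytic function, which contradicts the choice of $a$. ///

## 6. Connection between the kernel of the cost and the regularity of optimal controls.

It remains to decide when the control itself is analytic between switchings. The answer depends on the causal part of $\mathcal H$, that is, on $R$ and on the asymmetry of $H$ across the diagonal.

We call the kernel of the cost *degenerate* if there is a short interval such that, on each of its subintervals $(a,b)$, the equation

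$$R(t)v(t)+\int_a^t[H(t,s)-H(s,t)^{\mathsf T}]v(s)\,ds=0 \tag{6.1}$$

has a nonzero bounded solution. An equivalent condition is:

**(D)** On some short interval there is a column $X$, with one entry equal to $1$, such that $\mathcal H^\flat X=0$.

Indeed, (D) supplies the solutions $X\alpha$ of (6.1), for $\alpha\in C_c^\infty(a,b)$. Conversely, bring $\mathcal H^\flat$ to the form of Lemma 3.1 on a subinterval. If $k=m$, it is invertible, and (6.1) has only the zero solution on smaller intervals. If $k<m$, it has a nonzero null column. After shrinking, we multiply this column on the right by the inverse of a nonzero entry and obtain (D).

**Theorem 6.1.** *Assume (H1)–(H3), and let $u$ be any optimal control, with state $x$. There is a countable closed set $\mathcal T\subset[0,T]$ with the following properties.*

*(a) The gradient $g+\mathcal Hu$ is analytic outside $\mathcal T$. If $F$ is convex in $(x,u)$ and $F_0$ is convex, so is $\nabla_{x,u}F(t,x(t),u(t))$.*

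*(b) If the kernel of the cost is nondegenerate, then $u$ and $x$ are analytic outside $\mathcal T$, after a change of $u$ on a null set. On each complementary interval, every inequality in (1.3) is either active everywhere or strict everywhere.*

**Proof:** For (2.4) we have $\langle\zeta,\mathcal M\zeta\rangle=\langle\zeta_u,\mathcal H\zeta_u\rangle$, where $\zeta_u$ is the control component. Hence $\zeta\mapsto\mathcal H\zeta_u$ is dominated. If $F,F_0$ are convex, so is $\zeta\mapsto F''(t)(\mathcal K\zeta_u,\zeta_u)$, where $F''$ is the Hessian in $(x,u)$. Thus (a) follows from Theorem 2.1(b).

For (b), suppose that $u$ fails to be analytic at uncountably many points. Choose a short interval containing uncountably many of them, on whose closure $\mathcal Hu$ is analytic. Since (D) fails, $\mathcal H^\flat$ is invertible after shrinking. For $a$ in this interval, $\mathcal H^\flat(u1_{\{t>a\}})$ vanishes for $t<a$ and is analytic for $t\ge a$. Applying the inverse shows that $u$ is analytic for $t>a$, which is a contradiction.

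Wherever $u$ is analytic, so are $x$ and the slacks in (1.3). On each complementary interval, a slack is identically zero or has isolated zeros. Adding these isolated zeros to $\mathcal T$ leaves it countable and closed. ///

**Theorem 6.2.** *Assume (H1) and (H2).*

*(a) The kernel of the cost is nondegenerate in each of the following cases:*

*(i) $R(t)$ is invertible for at least one $t$;*

*(ii) $m=1$, and $H(t,s)\not\equiv H(s,t)$ near the diagonal;*

*(iii) $J$ is strictly convex on $L^2$, and $A,B$ are polynomials in $t$.*

*(b) Suppose that the kernel is degenerate, $U$ has interior points, and there are no state constraints. Then one can add to $F$ a term $\tilde g(t)\cdot u$, with $\tilde g$ piecewise analytic, so that an optimal control is analytic at no point of some interval. If $J$ is strictly convex, this is the only optimal control.*

**Proof:** In cases (i) and (ii), $\mathcal H^\flat$ is invertible on a subinterval of any given short interval. This excludes (D).

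Now assume (D) on an interval $I$, and fix $c\in I$. Consider the functions $\zeta=1_cX\alpha$, extended by zero, where $\alpha\in C_c^\infty(I)$ is supported to the left of $c$. One component of $\zeta$ is $\alpha$, and $\mathcal H^\flat\zeta=0$ for $t<c$.

In case (iii), equation (1.1) is equivalent to a finite linear ODE system, as in [B]. Thus $K(t,s)=K_1(t)K_2(s)$ with analytic matrix factors. By (2.2), $H$ also has finite rank, and therefore so does $\mathcal H-\mathcal H^\flat$ on $I$. Our functions $\zeta$ form an infinite-dimensional space, so this difference annihilates some nonzero $\zeta$. Then $\langle\zeta,\mathcal H\zeta\rangle=0$, contrary to strict convexity.

For (b), choose $\alpha$ to be analytic at no point of some interval. Put $u^*:=u_0+\varepsilon\zeta$, with $u_0$ interior to $U$ and $\varepsilon>0$ small. The function $\mathcal Hu^*$ is analytic on each of $[0,c]$ and $[c,T]$. With $\tilde g:=-g-\mathcal Hu^*$, the gradient of the new convex cost vanishes at $u^*$, so $u^*$ is optimal. ///

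**Remark 6.1.** Case (iii) covers every strictly convex ODE problem satisfying (H1)–(H3). It includes Fuller's problem, where $A=0$, $B=t-s$, $F=x^2$ and $U=[-1,1]$. Hence "countable" cannot be replaced by "finite" in Theorem 6.1. ///

Degeneracy occurs within the class of kernels considered in [B]. The cost in the next example is of the type used for transient price impact [GSS].

**Example 6.1.** Let $T=1$ and $U=[-1,1]$, and let $u^*$ be any measurable $U$-valued function that is not zero almost everywhere. Take

$$x(t)=\int_0^te^{ts}u(s)\,ds,\qquad J(u)=\int_0^1u(t)[x(t)-y(t)]\,dt,\qquad y(t):=\int_0^1e^{ts}u^*(s)\,ds.$$

All the data are entire, and the $t$-derivatives of the kernel are uniformly bounded on the unit square. By symmetry,

$$J(u)-J(u^*)=\frac12\sum_{j=0}^\infty\frac1{j!}\Bigl(\int_0^1s^j[u(s)-u^*(s)]\,ds\Bigr)^2.$$

Thus $u^*$ is the unique optimal control. The gradient vanishes at $u^*$, which is consistent with Theorems 2.1 and 6.1(a).

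Now replace the kernel in the state equation by a Taylor polynomial in $t$. The gradient of the cost becomes a polynomial minus $y$. The function $y$ is not a polynomial, since the moments of $u^*$ cannot all vanish from some order on. Hence the gradient has finitely many zeros in $[0,1]$, and every optimal control of every truncated problem is bang-bang with finitely many switchings. ///

Finally, Theorem 2.1 needs no strict convexity, so it applies to continuous linear programs. Let $(\mathcal L\xi)(t)=L(t)\xi(t)+\int_0^tL_-(t,s)\xi(s)\,ds$, and consider the dual pair

$$\max\{\langle p,\xi\rangle:\ \mathcal L\xi\le b,\ \xi\ge0\},\qquad\min\{\langle b,\eta\rangle:\ \mathcal L^*\eta\ge p,\ \eta\ge0\}.$$

**Corollary 6.3.** *Suppose that $L,L_-,p,b$ are analytic, and that $\xi,\eta$ are bounded feasible solutions with equal objective values. Then, outside a countable closed set, every time has a neighbourhood on which, for each primal or dual variable, either that variable or the slack of its associated constraint vanishes identically.*

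**Proof:** Put $z=(\xi,\eta)$ and $w=(\mathcal L^*\eta-p,\ b-\mathcal L\xi)$. The corresponding operator $\mathcal M$ is skew-adjoint, and $\langle z,w\rangle=\langle b,\eta\rangle-\langle p,\xi\rangle=0$. Thus (2.3), (C1) and (C2) hold, with the second group empty, and Theorem 2.1(a) applies. ///
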